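# A Step-Size Rule Giving Polynomial Iteration Bounds for the Projective SUMT and Newton Methods on Convex Polynomial Programs of Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical logarithmic barrier function of a convex polynomial program need not be self-concordant, and its Hessian can be singular inside the feasible region. It is shown that a change of step size alone overcomes this. The degree is fixed, the feasible region (or level set) is bounded, and an interior starting point with nonsingular Hessian is given. Three methods then need a number of iterations polynomial in the dimensions, the logarithmic size of the data, and the number of digits required. They are Newton's method for a convex polynomial, the ordinary logarithmic barrier method, and McCormick's Projective SUMT method after one initial centering. The search directions are not modified. The step size is either drawn at random, in which case the bounds hold in expectation, or found by a deterministic search. Exact arithmetic is assumed.

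## 1. Derivation of the Discrete Method

The problem considered is

$$\text{minimize } c^Tx\quad\text{subject to}\quad x\in R=\{x\in E^n \mid g_i(x)\ge 0,\ i=1,\dots,m\}, \tag{1.1}$$

where the $g_i$ are concave polynomials. A convex polynomial objective can be moved into the constraints by means of an extra, bounded, variable. On the set $R^0$ where every $g_i$ is positive, let

$$B(x)=-\sum_{i=1}^m\ln g_i(x),\qquad V(x)=\nabla^2B(x).$$

The logarithmic barrier method, or SUMT [Fiacco and McCormick 1968], minimizes $c^Tx/r+B(x)$ for decreasing values of $r$, usually by Newton's method. The Projective SUMT method [McCormick 1986, 1989] dispenses with $r$ and follows $dx/dt=-V(x)^{-1}c$. For linear constraints this is the direction of [Dikin 1967]. McCormick's report analyzes the continuous method and leaves open how efficient a discrete version can be.

Polynomial bounds for the classical barrier are known when it is self-concordant or satisfies a related condition [Jarre 1992; den Hertog, et al. 1992; Nesterov and Nemirovskii 1994; Anstreicher 1996]. This covers linear and quadratic constraints. It fails at degree four.

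### Example

Minimize $x$ subject to $1-x^4\ge0$. Here

$$V(x)=\frac{12x^2}{1-x^4}+\frac{16x^6}{(1-x^4)^2}.$$

The ratio $|B'''|/V^{3/2}$ is unbounded near the analytic center $x=0$, so no multiple of $B$ is self-concordant. A step of fixed length in the metric $V$ has Euclidean length of order $1/|x|$, and leaves $R$ when $x$ is small. The continuous trajectory from $x_0>0$ crosses the origin at infinite speed. In $n$ variables the singular points of $V$ form an algebraic set, which a trajectory may approach many times.

### The step

All the methods are treated together by putting

$$F=f+B,\qquad V=\nabla^2F,$$

where $f$ is a convex polynomial. For (1.1), $f$ will be linear or zero, so $V$ is unchanged. The case $m=0$, with $R^0=E^n$, is unconstrained minimization of $f$. The *direction field* is

$$d(x)=-V(x)^{-1}\nabla F(x)\quad\text{(Newton)}\qquad\text{or}\qquad d(x)=-V(x)^{-1}c\quad\text{(projective)},$$

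and $\lambda=(d^TVd)^{1/2}$.

For $x\in R^0$ and $i=1,\dots,m$ define

$$h_0(v)=f(x+v)-f(x)-\nabla f(x)^Tv,\qquad l_i(v)=\frac{\nabla g_i(x)^Tv}{g_i(x)},\qquad h_i(v)=1+l_i(v)-\frac{g_i(x+v)}{g_i(x)},$$

$$q_x(v)=\sum_{i=0}^m\,[h_i(v)+h_i(-v)]+\sum_{i=1}^m l_i(v)^2 .$$

Each $h_i$ is convex and nonnegative and vanishes at $0$. Thus $q_x$ is an even convex polynomial, and its quadratic part is $v^TV(x)v$.

Let $k\ge2$ be an even bound on the degrees of $f$ and the $g_i$. Let $J$ be the number of direction fields used in a run. Put

$$D=C_0Jn(m+1),\qquad K=D^{32k},\qquad \bar\delta=\begin{cases}1/16,& m\ge1,\\ \infty,& m=0,\end{cases}$$

where $C_0\ge1000$ is a sufficiently large integer depending only on $k$. A tolerance $\delta\le\bar\delta$ is also given. For Newton steps it equals $\bar\delta$. For projective steps, which are used only when $m\ge1$, it is specified in Theorem 4.

The *step limit* $\bar t$ is the largest number such that

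$$q_x(td)\le\min\{\delta,\ Kt^2\lambda^2\}\qquad\text{for all }0\le t\le\bar t, \tag{1.2}$$

with the further restriction $\bar t\le 1/(4K)$ for Newton steps. Since $q_x(td)=t^2\lambda^2+O(t^4)$, it is positive when $\lambda>0$. The step is called *degenerate* if $q_x(\bar td)=K\bar t^2\lambda^2$, and *regular* otherwise. The next point is

$$x+\zeta\,\bar t\,d(x),\qquad 0\le\zeta\le1 .$$

The *random rule* takes $\zeta=\xi^2/D^4$, where $\xi$ is a fresh standard Cauchy variable conditioned on $|\xi|\le D^2$. A *deterministic rule* is given in Section 2.

Regular steps make definite progress, while degenerate steps may make almost none. The main point of the analysis is that a degenerate step always begins very near a complex zero of one fixed polynomial $\Pi$. The law of $\zeta$ is chosen so that such a step increases $\ln\Pi$ in the mean, while no step decreases it by much. Since $\Pi$ is bounded, the degenerate steps can be counted. The resulting iteration bounds, under the assumptions stated next, are Theorems 2, 3 and 4.

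## 2. A Bound on the Number of Steps

**Assumption 1.** The polynomial $f$ is convex and the polynomials $g_i$ are concave on all of $E^n$. Their degrees are at most $k$.

**Assumption 2.** A point $x_0\in R^0$ is given, and $R$ is bounded. When $m=0$, $R$ denotes the level set $\{x\mid f(x)\le f(x_0)\}$.

**Assumption 3.** The matrix $V(x_0)$ is nonsingular.

Nothing is assumed about the rank of $V$ elsewhere. Assumption 3 holds at almost every point of $R^0$. Indeed, the range of $\nabla F$ contains a ball, so by Sard's theorem the rational function $\det V$ is not identically zero.

**Assumption 4.** $L$ is an integer such that $2^L$ bounds $n+m+1$, the absolute values of the coefficients of the problem, the absolute values of the coordinates of points of $R$, and the numbers $1/g_i(x_0)$ and $1/\det V(x_0)$.

The accuracy sought is $2^{-L}$. If the coefficients, the point $x_0$ and a cube containing $R$ are rational, then for fixed $k$ the least admissible $L$ is polynomial in their encoding length. To accommodate $f=c^Tx/r$, the coefficients of $f$ are allowed in this section to be as large as $2^{4L}$.

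The letter $C$ denotes positive constants which depend only on $k$ and may change from line to line. Those in the lemmas do not depend on $C_0$.

The first lemma collects classical facts: the equivalence of norms in finite dimension, the inequalities of Bernstein and Markov, and Poisson's formula for a half plane. The vector forms follow by applying linear functionals.

**Lemma 1.** Let $P$ be a polynomial with values in a real normed space.

(a) If $P$ has degree at most $2k$ in $j\le2k+3$ variables, and $\|P\|\le M$ on $[0,1/(2k+3)]^j$, then its coefficients have norm at most $CM$.

(b) If $P$ has one variable and degree at most $D$, and $\|P\|\le M$ on an interval of length $2s$, then $\|P'\|\le DM/s$ at the midpoint and $\|P'\|\le D^2M/s$ throughout.

(c) For a standard Cauchy variable $\xi$ and complex $w$,
$$\mathbb E\ln|\xi-w|=\tfrac12\ln\left[(\operatorname{Re}w)^2+(1+|\operatorname{Im}w|)^2\right].$$

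### Local norms

Let $q_x^{[a]}$, for $a=2,4,\dots,k$, be the homogeneous parts of $q_x$, and let

$$b_x(v)=F(x+v)-F(x)-\nabla F(x)^Tv .$$

**Lemma 2.** Let $x\in R^0$.

(a) $h_i(-v)\le Ch_i(v)$ and $|q_x^{[a]}(v)|\le Cq_x(v)$. For $0\le s\le1$,
$$s^kq_x(v)/C\le q_x(sv)\le Cs^2q_x(v).$$

(b) If $q_x(v)\le\bar\delta$, then $x+v\in R^0$ and $q_x(v)/C\le b_x(v)\le2q_x(v)$.

*Proof:* The polynomials $h_i(sv)$ and $q_x(sv)$ are nonnegative and nondecreasing for $0\le s\le1$. By Lemma 1(a) their coefficients are bounded by $Ch_i(v)$ and $Cq_x(v)$. This gives all of (a) except the lower bound. That follows from
$$q_x(v)\le\sum_a s^{-a}|q_x^{[a]}(sv)|\le Cs^{-k}q_x(sv).$$

For (b), put $z_i=l_i-h_i$. Then $g_i(x+v)=(1+z_i)g_i(x)$, $|l_i|\le1/4$ and $0\le h_i\le1/16$ for $i\ge1$. Hence $x+v\in R^0$, and

$$b_x(v)=\sum_{i=0}^m h_i+\sum_{i=1}^m[z_i-\ln(1+z_i)].$$

Each bracket lies between $z_i^2/3$ and $z_i^2$. Also $z_i^2\le2l_i^2+h_i$ and $l_i^2\le2z_i^2+h_i$. Together with (a), these give both inequalities. ∎

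Suppose $V(x)$ is nonsingular and $p$ is a finite number with $0<p\le\bar\delta$. The set $\{v\mid q_x(v)\le p\}$ is convex and symmetric. It is bounded because $v^TVv\le Cq_x(v)$. It is therefore the unit ball of a norm $\|\cdot\|=\|\cdot\|_{x,p}$. Lemma 2(a) gives

$$|q_x^{[a]}(v)|\le Cp\|v\|^a,\qquad q_x(v)\ge\frac pC\min\{\|v\|^2,\|v\|^k\}. \tag{2.1}$$

**Lemma 3.** Let $\|\cdot\|=\|\cdot\|_{x,p}$.

(a) If $\|y-x\|\le1$ and $2\le j\le2k+2$, then
$$|\nabla^jF(y)[v_1,\dots,v_j]|\le Cp\,\|v_1\|\cdots\|v_j\|.$$

(b) If $\|y-x\|\le1/C$, then for every $v$ there is an $a$ with $|q_y^{[a]}(v)|\ge p\|v\|^a/(2k)$.

*Proof:* Put $u=y-x$, and take the $v_i$ and $v$ to be unit vectors.

(a) The vector $h=(h_0,\dots,h_m)$ has $\ell_1$ norm at most $p$ on the unit ball. Apply Lemma 1(a) to $h(s_0u+s_1v_1+\dots+s_jv_j)$. All derivatives of $h$ at $u$ in the directions $v_i$ then have $\ell_1$ norm at most $Cp$. This disposes of the term $f$.

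When $m\ge1$, it follows that the derivatives of $z=(l_i-h_i)_{i\ge1}$ have Euclidean norm at most $C\sqrt p$. Those of order two or more have $\ell_1$ norm at most $Cp$. Moreover $1+z_i(u)\ge1/2$. By the chain rule, the $j$th derivative of $\ln(1+z_i)$ is a sum of at most $C$ terms. Each is a bounded factor times either one derivative of $z_i$ of order $j$, or a product of two or more derivatives of $z_i$. Summing over $i$ and using the Cauchy–Schwarz inequality gives (a).

(b) Since $0<g_i(y)\le\frac54g_i(x)$ and all the terms of $q_y$ are nonnegative,

$$2q_y(v)\ge\sum_{i=0}^m[h_i(u+v)+h_i(u-v)-2h_i(u)]+\sum_{i=1}^m[l_i(v)-\nabla h_i(u)^Tv]^2 .$$

The right side is a polynomial in $u$ of degree at most $2k$. It equals $p$ at $u=0$, and by the estimates in (a) it is at most $Cp$ on the unit ball. Lemma 1(a), applied along the ray through $u$, shows that it is at least $p-Cp\|u\|$. Thus $q_y(v)\ge p/4$ when $\|u\|$ is small enough, and one of the $k/2$ homogeneous parts is at least $p/(2k)$. ∎

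### The polynomial $\Pi$

Let $d_1=d$ and $d_{j+1}=(\partial d_j/\partial x)\,d$. Thus $d_j(x)$ is the $j$th derivative at $\tau=0$ of the solution of

$$dX/d\tau=d(X),\qquad X(0)=x. \tag{2.2}$$

Let

$$G=\prod_{i=1}^m g_i,\qquad \Delta=G^2\det(G^2V).$$

The entries of $G^2V$ and $G\nabla F$, and the coefficients of $G^2q_x$, are polynomials in $x$. By Cramer's rule $\Delta d$ is a polynomial, and by induction so is $\Delta^{2j-1}d_j$.

Fix a threshold $\lambda_0=2^{-C_3L}$. The constant $C_3$ depends only on $k$, and is chosen so that every step in Section 3 begins at a point where $\lambda\ge\lambda_0$. Put $\eta=\lambda_0^{2k^2}$. For $a=2,4,\dots,k$ and $j=1,\dots,2k$, let

$$\rho_{aj}(x)=q_x^{[a]}(d_j(x)),\qquad \Phi_{aj}=\Delta^{8k^2+2}\,(\eta^2+\rho_{aj}^2).$$

Each $\Phi_{aj}$ is a polynomial. Define $\Pi$ to be the product of the polynomials $\Delta\prod_{a,j}\Phi_{aj}$ belonging to the $J$ direction fields of the run. On $R^0$ it is nonnegative, and it is positive exactly where $V$ is nonsingular.

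**Lemma 4.** If $C_0$ is large enough, the polynomials $\Pi$, $\Delta^{8k^2+2}$ and $\Delta^{4k}d_j$ $(j\le2k)$ have degree at most $D$. Furthermore $\Pi(x)\le2^{CDL}\,\Pi(x_0)$ on $R$.

*Proof:* Write $|P|$ for the sum of the absolute values of the coefficients of $P$. This is submultiplicative, and differentiation multiplies it by at most the degree.

The entries of $G^2V$ and $G\nabla F$ and the coefficients of $G^2q_x$ have degree at most $C(m+1)$ and satisfy $|P|\le2^{C(m+1)L}$. A determinant has $n!\le2^{nL}$ terms. Hence $\Delta$ and $\Delta d$ have degree at most $Cn(m+1)$ and satisfy $|P|\le2^{Cn(m+1)L}$.

For one field, the rest of the construction consists of at most $C$ rounds of differentiation, multiplication, and addition of at most $2^{CL}$ terms. Bounds of the same form therefore persist. Multiplying over the $J$ fields gives the degree bound, and also $\Pi\le2^{CDL}$ on $R$.

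Finally, $\Delta(x_0)=G(x_0)^{2n+2}\det V(x_0)\ge2^{-Cn(m+1)L}$ and $\Phi_{aj}\ge\Delta^{8k^2+2}\eta^2$. So $\Pi(x_0)\ge2^{-CDL}$. ∎

The next two lemmas concern a degenerate step from a point $x$ where $V$ is nonsingular. They use the notation

$$p=q_x(\bar td)=K\bar t^2\lambda^2,\qquad \|\cdot\|=\|\cdot\|_{x,p},\qquad w_j=\bar t^{\,j}d_j(x),\qquad Q=D^8 .$$

Thus $\|w_1\|=1$ and $K=Q^{4k}$. The first says that the velocity of the continuous trajectory changes abruptly at $x$.

**Lemma 5.** At a degenerate step, $\|w_j\|>Q^{j-1}$ for some $j\le2k$.

*Proof:* Suppose not, and let $y(s)=\sum_{j=1}^{2k}w_js^j/j!$. For $0\le s\le Q^{-2}$,

$$s/2\le\|y(s)\|\le2s,\qquad \|y^{(j)}(s)\|\le2Q^{j-1}\quad(j\ge1).$$

Fix a unit vector $v$ and put $\chi(s)=[\nabla F(x+y(s))-\nabla F(x)]^Tv$.

Along the solution of (2.2),

$$\nabla F(X(\tau))-\nabla F(x)=\psi(\tau)V(x)d(x),$$

where $\psi(\tau)=\tau$ for the projective field and $\psi(\tau)=1-e^{-\tau}$ for the Newton field. In the latter case $\bar t\le1$. The curves $x+y(s)$ and $X(\bar ts)$ agree to order $2k$ at $s=0$. Hence, by (2.1),

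$$|\chi^{(j)}(0)|\le\bar t\,|d^TVv|\le\bar t\lambda\,(v^TVv)^{1/2}\le CpK^{-1/2}\qquad(1\le j\le2k).$$

The chain rule and Lemma 3(a) give $|\chi^{(2k+1)}|\le CpQ^{2k}$ on $[0,Q^{-2}]$. At $s=Q^{-2}$, Taylor's theorem now yields

$$|\chi(s)|\le Cp\,(sK^{-1/2}+Q^{2k}s^{2k+1})\le Cp\,sQ^{-2k}.$$

Choose $v$ in the direction of $y(s)$. By convexity,

$$b_x(y(s))\le[\nabla F(x+y(s))-\nabla F(x)]^Ty(s)\le Cp\,s^2Q^{-2k}.$$

On the other hand, Lemma 2(b) and (2.1) give

$$b_x(y(s))\ge ps^k/C=p\,s^2Q^{4-2k}/C.$$

Thus $Q^4\le C$, which is false when $C_0$ is large. ∎

**Lemma 6.** At a degenerate step with $\lambda\ge\lambda_0$, the polynomial $s\mapsto\Pi(x+s\bar td(x))$ has a complex zero with $|s|\le D^{-4}$.

*Proof:* Suppose not. A polynomial $P$ of degree at most $D$ with no zero in this disc satisfies

$$\tfrac12\le|P(s)/P(0)|\le2\qquad\text{for }|s|\le D^{-6},$$

as is seen by factoring it. Along the line, this applies to the $\Phi_{aj}$ of the current field and to the powers of $\Delta$ up to $8k^2+2$. So for real $|s|\le D^{-6}$ and $y=x+s\bar td(x)$, the matrix $V(y)$ is nonsingular and

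$$|\rho_{aj}(y)|\le2\,(\eta+|\rho_{aj}(x)|). \tag{2.3}$$

For a Newton step $\bar t\le1$, and for a projective step $\bar t^2\lambda^2=p/K\le1$. In both cases $\bar t\le1/\lambda_0$ and $\bar t^2\le p/\lambda_0^2$. Since $2\le aj\le2k^2$,

$$\bar t^{\,aj}\eta\le p. \tag{2.4}$$

It will be shown by induction that $\|w_j\|\le Q^{j-1}$ for all $j\le2k$, contrary to Lemma 5. This holds for $j=1$. Suppose it holds for some $j<2k$, and put $w(s)=\bar t^{\,j}d_j(y)$. Then $w(0)=w_j$ and $w'(0)=w_{j+1}$. By (2.1), (2.3) and (2.4),

$$|q_y^{[a]}(w(s))|=\bar t^{\,aj}|\rho_{aj}(y)|\le Cp\,Q^{(j-1)a}\qquad\text{for every }a.$$

Since $\|y-x\|=|s|\le D^{-6}$, Lemma 3(b) gives $\|w(s)\|\le CQ^{j-1}$.

Let $A(s)=[\Delta(y)/\Delta(x)]^{4k}$. Both $A$ and $Aw$ are polynomials of degree at most $D$. On $|s|\le D^{-6}$ they are bounded by $2$ and $CQ^{j-1}$ respectively. Lemma 1(b) gives

$$\|w_{j+1}\|=\|(Aw)'(0)-A'(0)w_j\|\le CD^7Q^{j-1}\le Q^j,$$

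when $C_0$ is large. This completes the induction. ∎

### The choice of $\zeta$

**Lemma 7.** Under the random rule $\mathbb E\zeta\ge1/(26D^2)$. If $P$ has degree at most $D$ and $P(0)\ne0$, then

$$\mathbb E\ln\left|\frac{P(\zeta)}{P(0)}\right|\ \ge\ \sum_z\ln\left(1+\frac1{D^4|z|}\right)-\frac14,$$

where the sum is over the complex zeros of $P$.

*Proof:* The event $D^2/2\le|\xi|\le D^2$ has probability at least $1/(2\pi D^2)$, and on it $\zeta\ge1/4$. This proves the first claim.

Fix $z\ne0$, and let $w^2=D^4z$ and $\beta=\ln(1+|w|^{-2})$. For an unconditioned Cauchy variable, Lemma 1(c) gives $\mathbb E\ln|\xi\pm w|\ge\frac12\ln(1+|w|^2)$. Therefore

$$\mathbb E\ln|1-\xi^2/w^2|\ge\beta.$$

On the event $|\xi|>D^2$ the integrand is at most $\beta+\ln\xi^2$, and

$$\mathbb E\left[\ln\xi^2;\ |\xi|>D^2\right]\le\frac4\pi\cdot\frac{1+2\ln D}{D^2}.$$

The complementary event has probability at least $1/2$. Conditioning on it gives

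$$\mathbb E\ln|1-\zeta/z|\ge\beta-\frac{3(1+2\ln D)}{D^2}\ge\beta-\frac1{4D}.$$

Summing over the zeros completes the proof. ∎

Let $\omega=13D^2$ for a regular step and $\omega=0$ for a degenerate one. Put

$$Y(\zeta)=\ln\frac{\Pi(x+\zeta\bar td)}{\Pi(x)}+\omega\zeta .$$

The *deterministic rule* maximizes $Y$ over the multiples of $D^{-5}$ in $[0,1]$. For fixed $k$, each value of $Y$ costs polynomially many operations, because the $d_j$ are obtained by solving (2.2) in power series to order $2k$.

**Theorem 1.** Let Assumptions 1–4 hold. Suppose that a method has the following properties for all choices of $\zeta$, as long as $V$ is nonsingular at the points from which steps are taken.

(i) Its iterates lie in $R$.

(ii) Each step begins at a point where $\lambda\ge\lambda_0$.

(iii) The sum of $\zeta$ over its regular steps is at most $Z$.

Under the random rule, $V$ is almost surely nonsingular at every iterate, and the expected number of steps is at most $C(DL+D^2Z)$. Under the deterministic rule both conclusions hold with certainty.

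*Proof:* Along each line $\Pi$ has finitely many zeros, so the random rule almost surely keeps $\Pi$ positive. By Lemmas 6 and 7, $\mathbb EY\ge\ln2-1/4$ at a degenerate step. By Lemma 7, $\mathbb EY\ge-1/4+1/2$ at a regular step. In both cases $\mathbb EY\ge1/4$.

Consequently a maximizer $\zeta^*$ of $Y$ on $[0,1]$ has $Y(\zeta^*)\ge1/4$. Write $P(\zeta)=\Pi(x+\zeta\bar td)$, and take an interval in $[0,1]$ of length $1/(13D^2)$ containing $\zeta^*$. On it $0\le P\le eP(\zeta^*)$, so Lemma 1(b) gives $|P'|\le71D^4P(\zeta^*)$. The interval contains a grid point within $D^{-5}$ of $\zeta^*$. There

$$Y\ge\tfrac14+\ln(1-71/D)-13D^{-3}\ge\tfrac18.$$

Thus the deterministic rule attains $Y\ge1/8$, and in particular keeps $\Pi$ positive.

At the $\nu$th iterate consider

$$\ln\frac{\max_R\Pi}{\Pi(x_\nu)}+13D^2\Big(Z-\sum_{\text{earlier regular steps}}\zeta\Big).$$

This quantity is nonnegative, and by Lemma 4 it is initially at most $CDL+13D^2Z$. Each step reduces it by $Y$. The reduction is at least $1/8$, in conditional expectation or with certainty, and the bound follows. ∎

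## 3. Iteration Bounds for the Convex Programming Problem

It remains to bound $Z$ for each method. In the theorems below, "the number of steps" means its expectation under the random rule and its actual value under the deterministic rule. The constants $C_1$ and $C_2$ are sufficiently large and depend only on $k$.

### Newton's method

**Lemma 8.** Let $0<\varepsilon\le1/C_1$. Apply Newton steps to $F$ until $\lambda^2\le\varepsilon$, and let $\gamma_0$ be the initial value of $\gamma=F(x)-\min F$. Then $F$ never increases, $\gamma\le C\varepsilon$ at termination, and

$$\sum_{\text{regular steps}}\zeta\ \le\ CK\left[1+\ln(1+\gamma_0/\varepsilon)+\gamma_0/\bar\delta\right].$$

*Proof:* It is first shown that

$$\lambda^2\ge\min\{\gamma,\bar\delta\}/C. \tag{3.1}$$

Suppose $\gamma>0$, and let $x+v$ minimize $F$. If $q_x(v)\le\bar\delta$, then $v^TVv\le Cb_x(v)$ by Lemma 2, while

$$\lambda\,(v^TVv)^{1/2}\ge-\nabla F(x)^Tv=\gamma+b_x(v)\ge2\,[\gamma\,b_x(v)]^{1/2}.$$

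Hence $\lambda^2\ge\gamma/C$. Otherwise shorten $v$ until $q_x(v)=\bar\delta$. Still $F(x+v)\le F(x)$, so $-\nabla F(x)^Tv\ge b_x(v)\ge\bar\delta/C$. As $v^TVv\le C\bar\delta$, this gives $\lambda^2\ge\bar\delta/C$. Thus (3.1) holds, and with it the claim about termination.

For $t=\zeta\bar t\le1/(4K)$, Lemma 2(b) and (1.2) give

$$F(x)-F(x+td)\ge t\lambda^2-2Kt^2\lambda^2\ge t\lambda^2/2 .$$

At a regular step, either $\bar t=1/(4K)$, or $\bar\delta\le K\bar t^2\lambda^2\le\bar t\lambda^2/4$. The decrease is then at least $\zeta\min\{\lambda^2/(8K),2\bar\delta\}$. By (3.1) and $\lambda^2>\varepsilon$, this is at least $\zeta\mu(\gamma)/(CK)$, where

$$\mu(\gamma)=\max\{\varepsilon,\min\{\gamma,\bar\delta\}\}.$$

Since $\mu$ is nondecreasing, the sum of $\zeta$ over regular steps is at most $CK\int_0^{\gamma_0}d\gamma/\mu(\gamma)$. This gives the stated bound. ∎

**Theorem 2.** Let $m=0$ and let Assumptions 1–4 hold. Apply Newton steps to $f$, with $J=1$, until $\lambda^2\le2^{-L}/C_1$. The final point satisfies $f(x)-\min f\le2^{-L}$, and the number of steps is at most

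$$C\,n^{32k+2}L .$$

*Proof:* Here $\bar\delta=\infty$ and $\gamma_0\le2^{CL}$. Lemma 8 keeps the iterates in the level set, gives the accuracy, and permits $Z=CKL$. The stopping test ensures $\lambda\ge\lambda_0$ at every step. Theorem 1 applies. ∎

### The ordinary barrier method

From now on $m\ge1$ and $f$ is linear. Let $x^*$ solve (1.1), and write $\|\cdot\|_x$ for $\|\cdot\|_{x,1/16}$.

**Lemma 9.** Let $x\in R^0$ and $y\in R$. Then $\nabla B(x)^T(y-x)\le m$. If $V(x)$ is nonsingular and $\nabla B(x)^T(y-x)\ge-\alpha$, where $\alpha\ge0$, then
$$\|y-x\|_x\le C(m+\alpha).$$

*Proof:* At $v=y-x$, feasibility gives $0\le h_i\le1+l_i$. Also $\sum l_i=-\nabla B(x)^Tv$. The first claim follows.

For the second, the nonnegative numbers $1+l_i$ have sum at most $m+\alpha$. Hence $\sum h_i\le m+\alpha$ and $\sum l_i^2\le m+(m+\alpha)^2$. By Lemma 2(a), $q_x(v)\le C(m+\alpha)^2$, and (2.1) completes the proof. ∎

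**Theorem 3.** Let Assumptions 1–4 hold for (1.1), and let $r_j=2^{4L-j}$. For $j=0,\dots,7L$ in turn, apply Newton steps to $F_j=c^Tx/r_j+B$ until $\lambda^2\le1/C_1$, with $J=7L+1$. The final point satisfies $c^Tx-c^Tx^*\le2^{-L}$, and the total number of steps is at most

$$C\,(nmL)^{32k+3}.$$

*Proof:* Let $y$ minimize $F_j$, and let $x$ be the point at which stage $j$ ends. By Lemma 8,
$$b_y(x-y)=F_j(x)-F_j(y)\le C/C_1.$$
For large $C_1$ this forces $q_y(x-y)\le1/16$. Otherwise Lemma 2(b), applied to a shorter multiple of $x-y$, would give $b_y(x-y)\ge1/C$.

Since $c/r_j=-\nabla B(y)$, it follows that $c^T(x-y)/r_j\le\sqrt m/4$. Lemma 9 gives $c^T(y-x^*)/r_j\le m$. Thus

$$c^T(x-x^*)\le2mr_j .$$

At $j=7L$ this is at most $2^{-L}$.

Because $F_{j+1}=F_j+c^Tx/r_j$, the same inequality shows that stage $j+1$ begins with $\gamma_0\le3m$. Stage $0$ begins with $\gamma_0\le CmL$, by Assumption 4. Lemma 8 therefore permits $Z=CKmL$, and Theorem 1 applies. ∎

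### The Projective SUMT method

Along the continuous trajectory, $\nabla B(x(t))+tc$ is constant. The discrete method has no centering steps, so the errors in this relation accumulate. The next lemma bounds them even where $V$ is nearly singular.

**Lemma 10.** If $V(x)$ is nonsingular and $\|u\|_x\le1/2$, then for every $w$

$$\left|[\nabla B(x+u)-\nabla B(x)-V(x)u]^Tw\right|\le C\,\|u\|_x\,b_x(u)^{1/2}\,\|w\|_x .$$

*Proof:* Let $\|w\|_x=1$ and $0\le s\le1$. For $|\alpha|\le1/2$ put
$$\varphi(\alpha)=u^TV(x+su+\alpha w)u.$$
By convexity and Lemma 3(a), $0\le\varphi\le M$ and $|\varphi''|\le M$, where $M=C\|u\|_x^2$. Nonnegativity at $\pm\alpha$ gives

$$|\varphi'(0)|\le\varphi(0)/\alpha+M\alpha/2\qquad(0<\alpha\le1/2).$$

Take $\alpha=\frac12[\varphi(0)/M]^{1/2}$, or let $\alpha\to0$ if $\varphi(0)=0$. The result is

$$|\nabla^3B(x+su)[u,u,w]|\le C\|u\|_x\,[u^TV(x+su)u]^{1/2}.$$

The quantity to be bounded is $\int_0^1(1-s)\nabla^3B(x+su)[u,u,w]\,ds$, while $b_x(u)=\int_0^1(1-s)u^TV(x+su)u\,ds$. The Cauchy–Schwarz inequality finishes the proof. ∎

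**Theorem 4.** Let Assumptions 1–4 hold for (1.1), with $c\neq0$, and take $J=2$. First apply Newton steps to $B$ until $\lambda^2\le1/(C_1m^2)$. Thereafter use only the direction $-V(x)^{-1}c$, with

$$\delta=\left(C_2\,m^{3/2}K^{1/2}L\right)^{-k}.$$

The number of steps in both phases, until the second phase has a point with $c^Tx-c^Tx^*\le2^{-L}$, is at most

$$C\,(nm)^{17k^2}L^{1+k/2}.$$

Any further steps preserve this accuracy.

*Proof:* *First phase.* Put $\varepsilon=1/(C_1m^2)$. Since $B(x_0)-\min B\le CmL$, Lemma 8 shows that this phase contributes at most $CKmL$ to $Z$. It ends at a point $x$ with $B(x)-\min B\le C\varepsilon$.

For $\|w\|_x=1$, Lemma 2 gives

$$-C\varepsilon\le B(x-\sqrt\varepsilon\,w)-B(x)\le-\sqrt\varepsilon\,\nabla B(x)^Tw+C\varepsilon .$$

Thus $|\nabla B(x)^Tv|\le C\sqrt\varepsilon\,\|v\|_x$ for all $v$. For $y\in R$, Lemma 9 gives
$$\|y-x\|_x\le Cm+C\sqrt\varepsilon\,\|y-x\|_x,$$
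and so $\|y-x\|_x\le Cm$. If $C_1$ is large, it follows that

$$\nabla B(x)^T(y-y')\le1/2\qquad\text{for all }y,y'\in R. \tag{3.2}$$

*Second phase.* Number the iterates $x_1=x,x_2,\dots$, and let $t_\nu$ be the step sizes. Put

$$\tau_\nu=\sum_{i<\nu}t_i,\qquad e_\nu=\nabla B(x_\nu)+\tau_\nu c,\qquad \gamma_\nu=c^T(x_\nu-x^*),$$

$$S_\nu=\{y\in R\mid c^Ty\le c^Tx_\nu\}.$$

The iterates are strictly feasible by Lemma 2(b). Since $\gamma_\nu-\gamma_{\nu+1}=t_\nu\lambda_\nu^2$, the objective decreases and the sets $S_\nu$ are nested.

It will be shown by induction that, as long as $\gamma_\nu>2^{-L}$,

$$e_\nu^T(y-y')\le1\qquad\text{for all }y,y'\in S_\nu. \tag{3.3}$$

For $\nu=1$ this follows from (3.2). Suppose it holds for all indices $i\le\nu$. For $y\in S_i$,

$$\nabla B(x_i)^T(y-x_i)=e_i^T(y-x_i)+\tau_i\,c^T(x_i-y)\ge-1 .$$

Apply Lemma 9 to this relation, and also to its special case $y=x^*$. The result is

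$$\|y-x_i\|_{x_i}\le Cm\quad(y\in S_i),\qquad \tau_i\gamma_i\le2m. \tag{3.4}$$

Next the length of the path is bounded. Divide the indices $i\le\nu$ into at most $CL$ groups, in each of which $\gamma_i$ lies in an interval $(\gamma/2,\gamma]$. Within a group $\sum t_i\lambda_i^2\le\gamma$. By (3.4), the step sizes of the group other than the last have sum at most $4m/\gamma$. By the Cauchy–Schwarz inequality, those steps contribute at most $2\sqrt m$ to $\sum t_i\lambda_i$. The last step has $t_i^2\lambda_i^2\le C\delta\le1$. Hence

$$\sum_{i\le\nu}t_i\lambda_i\le C\sqrt m\,L. \tag{3.5}$$

Let $u=x_{i+1}-x_i$. By (1.2), (2.1) and Lemma 2(b),

$$\|u\|_{x_i}\le C\delta^{1/k}\le1/2,\qquad b_{x_i}(u)\le2Kt_i^2\lambda_i^2.$$

Also $e_{i+1}-e_i=\nabla B(x_i+u)-\nabla B(x_i)-V(x_i)u$. Lemma 10 and (3.4) give

$$(e_{i+1}-e_i)^T(y-y')\le Cm\,\delta^{1/k}K^{1/2}\,t_i\lambda_i\qquad(y,y'\in S_i).$$

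Since $S_{\nu+1}\subset S_i$, these inequalities can be added. By (3.2) and (3.5), for $y,y'\in S_{\nu+1}$,

$$e_{\nu+1}^T(y-y')\le\tfrac12+Cm^{3/2}K^{1/2}L\,\delta^{1/k}=\tfrac12+C/C_2\le1.$$

This proves (3.3), and with it (3.4) and (3.5) for all steps before the required accuracy is reached.

*Counting.* By (2.1) and (3.4), $\gamma_\nu\le Cm\lambda_\nu$. So $\lambda_\nu\ge\lambda_0$ at each of these steps. At a regular step $\delta\le K\bar t^2\lambda^2$, and hence $\zeta\le t_\nu\lambda_\nu(K/\delta)^{1/2}$. By (3.5), Theorem 1 applies with

$$Z=CKmL+C\sqrt m\,L\,(K/\delta)^{1/2}.$$

Substituting the values of $D$, $K$ and $\delta$ gives the stated bound. ∎

## 4. Linear Equality Constraints

Suppose that $Ax=b$ is added to (1.1) and is satisfied by $x_0$. Let the columns of $W$ be a basis of the null space of $A$. The substitution $x=x_0+Wz$ preserves concavity and does not raise degrees. In the original variables the two directions become

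$$-W(W^TVW)^{-1}W^T\nabla F\qquad\text{and}\qquad -W(W^TVW)^{-1}W^Tc.$$

The step limit depends only on the restriction of the problem functions to the line of search, so it is computed as before. Theorems 2–4 hold when Assumptions 1–4 are imposed on the problem in $z$. In particular, only $W^TV(x_0)W$ needs to be nonsingular.

## 5. Discussion

That convex polynomial programs are tractable is not new. For a bounded region it follows from the ellipsoid method, and [Slot, et al. 2025] extend this to convex polynomial objectives over unbounded polyhedra. Every convex body also has some self-concordant barrier [Nesterov and Nemirovskii 1994]. What is shown here is that the classical barrier and the classical directions suffice. No regularization is added to the Hessian, as it is in [Nesterov and Polyak 2006], and conditioning enters only through the logarithmic quantity $L$.

Some care with the step size, or some restriction on the functions, is unavoidable. Newton's method with a line search can converge to a nonoptimal point of a smooth strictly convex function [Jarre and Toint 2016]. Affine scaling with the usual step sizes can do the same in semidefinite programming [Muramatsu 1998].

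Several ingredients have precedents. Keeping an uncentered method near its trajectory by very short steps is the device of [Monteiro, et al. 1990] for primal-dual affine scaling. Estimates like Lemma 2 underlie iterative refinement for $\ell_p$ regression [Adil, et al. 2019]. The estimate of $\varphi'(0)$ in Lemma 10 is Glaeser's inequality. Repeated derivatives along a vector field are the standard means of measuring its contact with a hypersurface [Gabrielov 1999]. Random relaxation of Newton's method has been used to find zeros of polynomials in one complex variable [Sumi 2021]. The new step is the combination of Lemmas 5–7, which turns the failure of self-concordance at a point into a gain in a bounded potential.

The results have definite limits. The exponents are large and grow with the degree, and no practical merit is claimed for these values of $D$ and $K$. Iterations are counted in exact real arithmetic, including the one-dimensional computation of $\bar t$, and rounding errors have not been analyzed. Theorem 4 relies on its centering phase. Nothing is proved for exact line search, or for the method-of-centers step size proposed in [McCormick 1986]. It also remains open whether the bounds can be made polynomial in the degree.
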